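# Monitoring Correlated Sources: The Price of Polling Is e/2 in Large Random Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks a correlated discrete-time Wiener process by polling one sensor per slot. We ask how much it loses against a monitor that may hear any one linear combination of the sensors. Let each of $M$ sensors read a uniformly random unit combination of $L$ independent standard walks, with $L\to\infty$, $M/L\to\infty$ and $\log M=o(L)$. We prove that the optimal time-average error is $(e/4+o(1))ML$ with polling and $(1/2+o(1))ML$ with linear combinations. Polling the sensor with the largest Age of Information is asymptotically optimal there. For every covariance $Q$, we then give an index policy that keeps the geometric mean of the error below $\frac e4e^{2\delta}(\operatorname{tr}\sqrt Q)^2$, where $\delta=\|\sqrt Q\|/\operatorname{tr}\sqrt Q$. The constant $e/4$ is best possible. For the arithmetic mean, we show that the worst-case price of polling as $\delta\to0$ lies between $e/2$ and $\sqrt e$.

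## I. Introduction

### A. Motivation

Sensors that observe a common environment produce correlated readings, and a shared wireless channel usually lets only one of them report at a time. Ramakanth, Tripathi and Modiano [1] model this by a Gaussian random walk with increment covariance $Q$, of which a base station reads one coordinate per slot. They obtain their lower bounds by letting the base station read linear combinations of coordinates instead.

That relaxation is of interest in its own right. Simultaneous analog transmissions add up in the air, so it describes an ideal form of over-the-air aggregation. We call the ratio between the optimal errors of the original and the relaxed problem the **price of polling**, and we ask how large it is.

One might expect the price to tend to one when sensors are plentiful. If $M\gg L$ sensors look at an $L$-dimensional process from different directions, the scheduler already has many linear combinations to choose from. We show that this expectation fails. For random directions, the price tends to $e/2\approx1.359$ throughout the range $L\ll M\le e^{o(L)}$. In this range the freedom to choose is worth nothing to first order: no schedule improves on round robin, however it selects, orders or repeats the sensors.

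These networks are also extremal. Suppose that no single mode dominates and that the error is averaged on a logarithmic scale. Then, relative to $(\operatorname{tr}\sqrt Q)^2$, no covariance is asymptotically harder to monitor than the random one.

### B. Prior Works

For independent sources, the error is a weighted sum of Ages of Information (AoI), whose minimization is studied in [2]. For invertible $Q$, [1] analyzes a Maximum Weighted Age (MWA) policy and a Maximum Expected Error (MEE) policy. The factor guaranteed there is at least 2, and it is unbounded over $Q$. For $Q$ of rank $L$, [1] bounds the optimal error through an $L\times L$ submatrix. On our random networks its lower bound is $O(L^2)$, whereas the true order is $ML$.

Later work treats general inference losses [3] and two correlated sources with delay [4]. Li, Uysal and Skoglund [5] show that AoI-optimal schedules can be strictly suboptimal, and propose a covariance-based scheduler. Kalman filtering with analog aggregation is studied in [6], [7]. We know of no earlier determination of the price of polling.

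Several of our tools are borrowed. Vakili and Hassibi [8] apply random matrix theory to Riccati recursions with i.i.d. measurement matrices. Our lower bound must also cover measurements that are selected after seeing the network and are then reused. We handle these by combining the leave-one-out method [9] with sign properties of M-matrices [10]. Our upper bounds average a spectral potential over the sensors, in the spirit of [11]. Sampling in proportion to residual variance, and analyzing it through determinants, come from adaptive sampling and randomly pivoted Cholesky factorization [12]–[14], where the matrix is static.

### C. Outline

Section II states the two optimization problems. Section III solves them asymptotically for random networks. Section IV designs policies for general covariances. The longer proofs are in the appendices.

### D. Notation

Vectors are in boldface, and $\mathbf e_i$ is a standard basis vector. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $x_+=\max(x,0)$. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$.

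## II. Problem Formulation

### A. System Model

The state of $M$ sensors evolves as $\mathbf x_t=\mathbf x_{t-1}+\mathbf w_t$, with $\mathbf x_0=0$ and independent $\mathbf w_t\sim\mathcal N(0,Q)$. The matrix $Q=(q_{ij})$ has rank $L\ge1$. Put

$$S=Q^{1/2},\qquad \sigma=\operatorname{tr}S,\qquad \delta=\|S\|/\sigma ,$$

so that $\operatorname{tr}Q\le\delta\sigma^2$. A small $\delta$ means that no single mode dominates.

In slot $t$ the monitor receives $\mathbf c_t^T\mathbf x_t$. As in [1], policies are oblivious: $\mathbf c_t$ may depend on $Q$, past observations and private randomness. The Kalman error covariances before and after the measurement satisfy $\Sigma_0=0$ and

$$P_t=\Sigma_{t-1}+Q,\qquad \Sigma_t=P_t-\mathbf v_t\mathbf v_t^T,\qquad \mathbf v_t=\frac{P_t\mathbf c_t}{\sqrt{\mathbf c_t^TP_t\mathbf c_t}}, \tag{1}$$

with $\mathbf v_t=0$ if the denominator vanishes. These matrices are supported on the range of $Q$. Inverses of $S$ and $P_t$ are taken on that range. We write $p_t=\operatorname{tr}P_t$.

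For a fixed sequence $(\mathbf c_t)$, the matrix $\Sigma_t$ is the least error covariance of a linear estimator. It is therefore nondecreasing in $Q$ and in $\Sigma_0$.

### B. Setting up the Optimization Problems

The cost of a policy is $\limsup_T\frac1T\sum_{t\le T}\mathbb E\operatorname{tr}\Sigma_t$. Let $P_{OPT}$ be its infimum under **polling**, where $\mathbf c_t\in\{\mathbf e_1,\dots,\mathbf e_M\}$. Let $P_{LIN}$ be its infimum when $\mathbf c_t\in\mathbb R^M$ is arbitrary. The price of polling is $P_{OPT}/P_{LIN}$.

We need the following matrix version of the AoI lower bound of [2].

**Lemma 1.** *For every $W\succeq0$ and every sequence $(\mathbf c_t)$,*

$$\operatorname{tr}\big[(W\Sigma_T)^2\big]+\sum_{t\le T}(\mathbf v_t^TW\mathbf v_t)^2\le\sum_{t\le T}\operatorname{tr}\big[WQW(2\Sigma_{t-1}+Q)\big]. \tag{2}$$

*Consequently, $P_{OPT}\ge P_{LIN}\ge\frac12(\sigma^2-\operatorname{tr}Q)$.*

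*Proof.* Apply $A\mapsto\operatorname{tr}[(WA)^2]$ to $\Sigma_t+\mathbf v_t\mathbf v_t^T=\Sigma_{t-1}+Q$. Dropping the term $2\mathbf v_t^TW\Sigma_tW\mathbf v_t\ge0$ and summing over $t$ gives (2).

Now take $W=S^{-1}$ and $X=S^{-1/2}\Sigma_TS^{-1/2}$. By (1), $\sum_t\mathbf v_t^TW\mathbf v_t=T\sigma-\operatorname{tr}X$. Since $z^2\ge2\sigma z-\sigma^2$, the left side of (2) is at least

$$T\sigma^2+\operatorname{tr}(X^2-2\sigma X)\ge(T-L)\sigma^2.$$

The right side is $2\sum_t\operatorname{tr}\Sigma_{t-1}+T\operatorname{tr}Q$. Divide by $T$ and let $T\to\infty$. ∎

## III. Optimal Monitoring Error of Random Networks

Let $\mathbf u_1,\dots,\mathbf u_M$ be independent uniform unit vectors in $\mathbb R^L$. Sensor $i$ reads $\mathbf u_i^T\mathbf z_t$, where $\mathbf z_t$ is a standard Gaussian random walk in $\mathbb R^L$. Thus $q_{ij}=\mathbf u_i^T\mathbf u_j$. The network is drawn once and is known to the scheduler.

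Since all $q_{ii}=1$, the MWA policy of [1] polls the oldest sensor. With ties broken by index, it is round robin. Denote its cost by $P_{MWA}$.

**Theorem 1.** *Let $L\to\infty$ with $M/L\to\infty$ and $\log M=o(L)$.*

*(a) For every $a<e/4$ there is a constant $C$ such that, w.h.p., every polling sequence satisfies $\operatorname{tr}\Sigma_t\ge aML$ in every slot $t\ge CL$.*

*(b) In probability,*

$$\frac{P_{OPT}}{ML}\to\frac e4,\qquad \frac{P_{MWA}}{ML}\to\frac e4,\qquad \frac{P_{LIN}}{ML}\to\frac12 .$$

*In particular, the price of polling tends to $e/2$.*

*Proof.* Part (a) has three steps. First, we group the recent slots into a bounded number of batches. Second, we show that, for all schedules simultaneously, the error of the batched system is governed by a matrix equation of fixed size. This equation depends only on the pattern in which sensors are repeated. Third, we show that no pattern brings the error below $e/4$. The details are in Appendices A and B. Part (b) is proved in Appendix C. ∎

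### Discussion on the Number of Sensors

Some upper limit on $M$ is needed: if $(\log M)/L\to\infty$, the price tends to one.

To see this, fix a small $\epsilon>0$ and split the sensors evenly into $L$ groups. A spherical cap of angle $\epsilon$ has measure at least $e^{-C_\epsilon L}$. So, w.h.p., each group $k$ contains a vector within angle $\epsilon$ of $\mathbf e_k$. Take the first such vector in each group. Their components orthogonal to the respective $\mathbf e_k$ have independent uniform directions, so w.h.p. they form a matrix within $O(\epsilon)$ of $I$ in operator norm. Cycling through them tracks $\mathbf z_t$ with error at most $(1+O(\epsilon))L^2/2$. Since $\frac LM\sum_i\mathbf u_i\mathbf u_i^T\to I$, this matches Lemma 1 as $\epsilon\to0$.

## IV. Design of Scheduling Policies

We return to general $Q$. For $\beta>0$, define a Lyapunov function and an auxiliary covariance by

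$$\Psi(\Sigma)=\log\det(I+\beta S^{-1}\Sigma)\ge0,\qquad \tilde P_t=(P_t^{-1}+\beta S^{-1})^{-1},$$

and put $\tilde p_t=\operatorname{tr}\tilde P_t$. The matrix $\tilde P_t$ is the error that would remain after an extra look at the whole state through noise of covariance $S/\beta$.

**Lemma 2.** *In every slot,*

$$\Psi(P_t)-\Psi(\Sigma_{t-1})\le\beta\sigma+\tfrac12\beta^2\operatorname{tr}Q-\beta^2\tilde p_t. \tag{3}$$

*If $\mathbf v_t\ne0$, then also*

$$\Psi(\Sigma_t)-\Psi(P_t)=\log\frac{\mathbf c_t^T\tilde P_t\mathbf c_t}{\mathbf c_t^TP_t\mathbf c_t}. \tag{4}$$

*Proof.* For $\theta\in[0,1]$, put

$$G_\theta=\big(I+\beta S^{-1/2}(\Sigma_{t-1}+\theta Q)S^{-1/2}\big)^{-1},\qquad \varphi(\theta)=\operatorname{tr}[S(I-G_\theta)]/\beta .$$

The derivative of $\Psi(\Sigma_{t-1}+\theta Q)$ is $\beta\operatorname{tr}(SG_\theta)=\beta\sigma-\beta^2\varphi(\theta)$. Also $\varphi(1)=\tilde p_t$ and $\varphi'(\theta)=\operatorname{tr}[(SG_\theta)^2]\le\operatorname{tr}Q$. Integration gives (3).

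By the matrix determinant lemma, the left side of (4) equals $\log\big(1-\mathbf v_t^T(P_t+S/\beta)^{-1}\mathbf v_t\big)$. Now use $\tilde P_t=P_t-P_t(P_t+S/\beta)^{-1}P_t$. ∎

### A. Maximum Variance Ratio (MVR) Policy

Take $\beta=2/\sigma$. Minimizing the drift in each slot gives the **Maximum Variance Ratio (MVR) policy**

$$\boxed{\ \pi^{MVR}(t)=\arg\max_{i:\ q_{ii}>0}\ \frac{(P_t)_{ii}}{(\tilde P_t)_{ii}}\ }$$

For diagonal $Q$ the index is $1+\beta(P_t)_{ii}/\sqrt{q_{ii}}$, so MVR then coincides with the MEE policy of [1].

**Theorem 2 (Sharp guarantee for the geometric mean).** *For every $Q\neq0$ and every $T$, the MVR policy achieves*

$$\Big(\prod_{t=1}^Tp_t\Big)^{1/T}\le\frac e4\,e^{2\delta}\sigma^2 .$$

*Conversely, for every $\epsilon>0$ there is a positive definite $Q$ with $\delta<\epsilon$ for which every polling sequence has $\operatorname{tr}\Sigma_t\ge(e/4-\epsilon)\sigma^2$ for all large $t$.*

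Since $\operatorname{tr}\Sigma_t\le p_t$, both statements apply to the error before and after the measurement.

*Proof.* The smallest ratio $(\tilde P_t)_{ii}/(P_t)_{ii}$ is at most $\tilde p_t/p_t$. By Lemma 2 and $\log(\beta^2\tilde p_t)\le\beta^2\tilde p_t-1$,

$$\Psi(\Sigma_t)-\Psi(\Sigma_{t-1})\le2+2\delta-\beta^2\tilde p_t+\log\frac{\tilde p_t}{p_t}\le2\delta+\log\frac{e\sigma^2}{4p_t}. \tag{5}$$

Sum over $t$, using $\Psi(\Sigma_0)=0$ and $\Psi\ge0$.

The networks of Theorem 1 have $\sigma^2=(1+o(1))ML$ and $\delta\to0$, by (6) below. Adding a small multiple of $I$ to $Q$ cannot reduce the error, and it changes $\sigma$ and $\delta$ continuously. Theorem 1(a) thus gives the converse. ∎

### B. Proportional Polling Policy

To bound the arithmetic mean we must also control large excursions of $p_t$. For this we randomize. The **proportional polling policy** with floor $\mu\in[0,\sigma^2]$ uses

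$$\boxed{\ \Pr(\text{poll } i \text{ in slot } t\mid\text{past})=\frac{(P_t)_{ii}}{\max(\mu,p_t)}\ }$$

With the remaining probability it idles, and $\mathbf v_t=0$. An idle slot can be filled by any poll that the scheduler then ignores, so the cost of this policy is an upper bound on $P_{OPT}$.

**Lemma 3.** *If $\delta\le1/2$, proportional polling satisfies, for every $T$,*

$$\frac1T\sum_{t\le T}\mathbb E(p_t-\sigma^2)_+\le(\sqrt\delta+\delta)\sigma^2 .$$

The proof is in Appendix D.

**Theorem 3 (Guarantee for the arithmetic mean).** *Let $\delta\le1/2$. With $\mu=\sigma^2$, proportional polling has cost at most*

$$\Big(\frac{\sqrt e}2+3\sqrt\delta\Big)\sigma^2 .$$

*If $Q$ is also an orthogonal projection, then with $\mu=0$ the cost is at most $\big(\frac1{2\log2}+3\sqrt\delta\big)\sigma^2$.*

*Proof.* Scale so that $\sigma=1$. For $\mu=1$, a poll occurs with probability $r_t=\min(1,p_t)$. Take $\beta=\sqrt e$. By (4) and Jensen's inequality, the conditional mean of $\Psi(\Sigma_t)-\Psi(P_t)$ is at most

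$$r_t\log(\tilde p_t/p_t)\le r_t\log(\tilde p_t/r_t)\le e\tilde p_t-2r_t .$$

Adding (3) and summing shows that the time average of $\mathbb Er_t$ is at most $\sqrt e/2+e\delta/4$. Since $p_t=r_t+(p_t-1)_+$, Lemma 3 gives the first claim.

For $\mu=0$, Jensen's inequality shows that (5) holds in conditional mean. The time average of $\mathbb E\log p_t$ is therefore at most $\log(e/4)+2\delta$.

Before slot $t$, at most $k$ scalar measurements have involved $\mathbf w_{t-k}$. For a projection, this increment therefore contributes at least $(L-k)/L^2$ to the scaled $p_t$. Hence $p_t\ge1/2$ for $t\ge L$. For $p\ge1/2$, concavity of the logarithm gives

$$p\le1+\frac{\log p}{2\log2}+(p-1)_+ .$$

Average this inequality and apply Lemma 3. ∎

### Discussion on the Guarantees

By Lemma 1, proportional polling with $\mu=\sigma^2$ is within a factor $\sqrt e+O(\sqrt\delta)$ of optimal. This is below 2 for small $\delta$, whatever the condition number of $Q$. Together with Theorem 1, it gives

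$$1.359\approx\frac e2\ \le\ \lim_{\epsilon\to0}\ \sup_{Q:\ \delta\le\epsilon}\frac{P_{OPT}}{P_{LIN}}\ \le\ \sqrt e\approx1.649 .$$

Among projections the upper limit improves to $1/\log2\approx1.443$. The lower limit remains $e/2$, by (6) and monotonicity in $Q$.

## V. Conclusion

In the large random low-rank networks of Theorem 1, polling costs a factor $e/2$ against ideal linear aggregation, and age-based scheduling is asymptotically optimal among polling policies. The underlying constant $e/4$ is also the sharp worst-case constant for the geometric mean of the error as $\delta\to0$. We have not determined the worst case for the arithmetic mean. Whether the upper limit $\sqrt e$ can be lowered to $e/2$ remains open.

## Appendix A: Proof of Theorem 1(a)

We use three standard facts [15], [16].

- **(G1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\ell^2)}$. The same holds for its median.
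- **(G2)** The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$.
- **(G3)** Let $A\succeq0$ be nonzero, $0<\epsilon<1$, and $\mathbf g$ standard Gaussian. Then $|\mathbf g^TA\mathbf g-\operatorname{tr}A|\le\epsilon\operatorname{tr}A$, except with probability $2\exp(-c\epsilon^2\operatorname{tr}A/\|A\|)$, where $c>0$ is absolute.

Write $\mathbf u_i=\mathbf g_i/\|\mathbf g_i\|$ with independent $\mathbf g_i\sim\mathcal N(0,I_L/L)$. By (G3) and $\log M=o(L)$, all $\|\mathbf g_i\|$ tend to one uniformly in probability. Then (G2) gives

$$\Big\|\frac LM\sum_i\mathbf u_i\mathbf u_i^T-I\Big\|\to0\quad\text{in probability}. \tag{6}$$

For a polling sequence $(i_l)$, let $\mathcal E_t$ be the least mean squared error in estimating $\mathbf z_t$ from $\mathbf g_{i_l}^T\mathbf z_l$, $l\le t$. By (6), $\operatorname{tr}\Sigma_t=(1+o(1))(M/L)\mathcal E_t$, uniformly over sequences and slots. It therefore suffices to prove, for each $a\in(0,e/4)$, that w.h.p. $\mathcal E_t\ge aL^2$ for all sequences and all $t\ge CL$.

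The deterministic part of the proof is the next lemma. For $h>0$, let $K_0$ be the $n\times n$ matrix with entries $h\min(j,k)$. For nonempty $A\subseteq\{1,\dots,n\}$, let $J_A$ have columns $\mathbf e_j$, $j\in A$. For $\eta>0$ and $H\succeq0$, put

$$R_A(H)=J_A(\eta I+J_A^THJ_A)^{-1}J_A^T .$$

**Lemma 4.** *For every $a^*\in(0,e/4)$ there are $h\in(0,1/16]$ and $n$ with the following property. Let $\eta>0$, and let $\alpha_A\ge0$ satisfy $\sum_{A\ni j}\alpha_A\le h$ for all $j$. Then every $K\succ0$ with*

$$K^{-1}=K_0^{-1}+\sum_A\alpha_AR_A(K) \tag{7}$$

*has $K_{nn}>a^*$.*

The proof is in Appendix B. Fix $a^*\in(a,e/4)$, take $h$ and $n$ from the lemma, and set $m=\lfloor hL\rfloor$.

**Step 1: Batching.** Let $t\ge nm$, and write the optimal estimator as $\sum_{l\le t}\mathbf f_l\,\mathbf g_{i_l}^T\mathbf z_l$. Expanding in the independent increments of $\mathbf z$ gives

$$\mathcal E_t=\sum_{k=1}^t\|Z_k\|_F^2,\qquad Z_k=I-\sum_{l=k}^t\mathbf f_l\mathbf g_{i_l}^T .$$

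Put $k_j=t-(n-j)m-\rho$ for $1\le j\le n$, and $k_{n+1}=t+1$. By averaging over the offset $\rho\in\{0,\dots,m-1\}$, we can choose it so that $\mathcal E_t\ge m\sum_{j\le n}\|Z_{k_j}\|_F^2$. Let $I_j=\{i_l:k_j\le l<k_{j+1}\}$, so that $|I_j|\le m$.

Consider the walk $\boldsymbol\zeta=(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n)\sim\mathcal N(0,K_0\otimes I_L)$, observed through $\mathbf g_i^T\boldsymbol\zeta_j$ for $i\in I_j$. These observations form the vector $B^T\boldsymbol\zeta$, where $B$ has columns $\mathbf e_j\otimes\mathbf g_i$. The same coefficients $\mathbf f_l$ estimate $\boldsymbol\zeta_n$ with mean squared error $h\sum_j\|Z_{k_j}\|_F^2$.

Let $\Gamma_0(B)$ be the conditional covariance of $\boldsymbol\zeta$ given $B^T\boldsymbol\zeta$. Let $\tau$ map an $nL\times nL$ matrix to the $n\times n$ matrix of the traces of its $L\times L$ blocks, divided by $L$. We have shown that

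$$\mathcal E_t\ge\frac{mL}h\,\tau(\Gamma_0(B))_{nn}. \tag{8}$$

**Step 2: Concentration over all schedules.** Fix a nonrandom tuple $\mathcal I=(I_1,\dots,I_n)$. Each $\mathbf g_i$ occurs in at most $n$ columns of $B$. By (G1), a function of $B$ with bounded Lipschitz constant in the Frobenius norm deviates by $\epsilon\sqrt L$ with probability $e^{-\Omega(L^2)}$. There are at most $(M+1)^{nm}=e^{o(L^2)}$ tuples. Hence, w.h.p., the deviation is $o(\sqrt L)$ for all tuples at once. We apply this to two functions.

The first comes from adding observation noise of a fixed variance $\eta>0$. The conditional covariance becomes

$$\Gamma=\Gamma_\eta(B)=(K_0^{-1}\otimes I+BB^T/\eta)^{-1}.$$

We have $\|\Gamma\|\le\|K_0\|$ and $\Gamma BB^T\Gamma\preceq\eta\Gamma$. Differentiation therefore gives $\|d\Gamma\|_F\le2\|K_0\|^{3/2}\eta^{-1/2}\|dB\|_F$. So the entries of $\sqrt L\,\tau(\Gamma)$ have bounded Lipschitz constants. Thus w.h.p., uniformly in $\mathcal I$,

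$$\tau(\Gamma_\eta(B))=K^{\mathcal I}+o(1),\qquad K^{\mathcal I}:=\mathbb E\,\tau(\Gamma_\eta(B)).$$

The second lets us remove the noise. Let $B'$ be $B$ with every singular value below $1/2$ raised to $1/2$. Singular values are 1-Lipschitz from the Frobenius norm to $\ell_2$, so $\|B-B'\|_F$ is a 1-Lipschitz function of $B$. The matrix $B$ is block diagonal, with Gaussian blocks of $L$ rows and at most $L/16$ columns. By (G2), the median of $\|B-B'\|_F$ is zero for large $L$. Hence $\|B-B'\|_F=o(\sqrt L)$ for all tuples, w.h.p.

Almost surely $B$ has full column rank. So $B$ and $B'$ have the same column space, and $\Gamma_0(B)=\Gamma_0(B')$. Write the optimal noiseless estimate of $\boldsymbol\zeta$ as $FB'^T\boldsymbol\zeta$. Its second moment is at most $L\operatorname{tr}K_0$, while $\operatorname{Cov}(B'^T\boldsymbol\zeta)\succeq\frac14\lambda_{\min}(K_0)I$. Therefore $\|F\|_F^2\le C_0L$, where $C_0$ depends only on $h$ and $n$.

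Applying $F$ to noisy observations increases the error by at most $\eta C_0L$. Combining these facts, w.h.p. and uniformly in $\mathcal I$,

$$\tau(\Gamma_0(B))_{nn}\ge\tau(\Gamma_\eta(B'))_{nn}-C_0\eta\ge K^{\mathcal I}_{nn}-C_0\eta-o(1). \tag{9}$$

**Step 3: The equation for $K=K^{\mathcal I}$.** For each sensor $i$ that is used, let $A_i=\{j:i\in I_j\}$ and $V_i=J_{A_i}\otimes\mathbf g_i$. Then $BB^T=\sum_iV_iV_i^T$. Let $\Gamma^{(i)}$ be $\Gamma$ with the $i$th term of this sum omitted, and put

$$H_i=(I_n\otimes\mathbf g_i)^T\Gamma^{(i)}(I_n\otimes\mathbf g_i).$$

The Woodbury identity gives $V_i^T\Gamma=\eta(\eta I+V_i^T\Gamma^{(i)}V_i)^{-1}V_i^T\Gamma^{(i)}$. Applying $\tau$ to $\Gamma^{-1}\Gamma=I$ therefore yields

$$I=K_0^{-1}\tau(\Gamma)+\frac1L\sum_iR_{A_i}(H_i)H_i. \tag{10}$$

The vector $\mathbf g_i$ is independent of $\Gamma^{(i)}$. So, given $\Gamma^{(i)}$, the matrix $H_i$ has mean $\tau(\Gamma^{(i)})$ and entries of variance $O(1/L)$. The difference $\Gamma^{(i)}-\Gamma$ has rank at most $n$ and bounded norm, so its image under $\tau$ is $O(1/L)$. By (G1), $\mathbb E\|\tau(\Gamma)-K\|=O(1/L)$. Hence $\mathbb E\|H_i-K\|=O(L^{-1/2})$.

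Since $\|R_A\|\le1/\eta$, the resolvent identity gives

$$\|R_A(H)H-R_A(K)K\|\le(\eta^{-1}+\eta^{-2}\|K_0\|)\,\|H-K\|.$$

The sum in (10) has at most $nm$ terms. Taking expectations, uniformly in $\mathcal I$,

$$I=\Big(K_0^{-1}+\sum_A\alpha_AR_A(K)\Big)K+O(L^{-1/2}),\qquad\alpha_A=\frac{\#\{i:A_i=A\}}L .$$

Here $\sum_{A\ni j}\alpha_A=|I_j|/L\le h$.

The pairs $(K,\alpha)$ lie in a compact set. Every limit point as $L\to\infty$ has $K$ invertible and satisfies (7). Lemma 4 thus gives $\liminf_L\min_{\mathcal I}K^{\mathcal I}_{nn}\ge a^*$. Choose $\eta$ with $C_0\eta<a^*-a$. Then (8) and (9) prove the claim, with $C=nh$. ∎

## Appendix B: Proof of Lemma 4

**Step 1: Signs.** A *Stieltjes matrix* is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [10]. The matrix $hK_0^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. So $K_0^{-1}$ is Stieltjes.

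Let $\Phi(H)=(K_0^{-1}+\sum_A\alpha_AR_A(H))^{-1}$. This map is nondecreasing in the semidefinite order and bounded above by $K_0$. It satisfies $\Phi(\theta H)\prec\theta\Phi(H)$ for $\theta>1$.

The iterates of $\Phi$ from $K_0$ decrease and stay above $K$, so they converge to a fixed point $K'\succeq K$. Let $\theta$ be least with $K'\preceq\theta K$. If $\theta>1$, then $K'\preceq\Phi(\theta K)\prec\theta K$, contradicting minimality. So the iterates converge to $K$.

Suppose $H^{-1}$ is Stieltjes, and let $D=J_AJ_A^T$, a diagonal 0–1 matrix. By the Woodbury identity,

$$R_A(H)=\eta^{-1}D-\eta^{-2}D(H^{-1}+D/\eta)^{-1}D .$$

This has nonpositive off-diagonal entries, because $H^{-1}+D/\eta$ is Stieltjes. By induction along the iterates, $K^{-1}$ is Stieltjes and $(K^{-1})_{j-1,j}\le-1/h$.

**Step 2: Two inequalities that do not involve $\alpha$.** Write $a_j=K_{jj}$ and $b_j=K_{j,j+1}$. The inverse of the $2\times2$ submatrix of $K$ on $\{j-1,j\}$ is a Schur complement of $K^{-1}$. Forming this complement subtracts an entrywise nonnegative matrix, so its off-diagonal entry is still at most $-1/h$. That is,

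$$b_{j-1}>0,\qquad a_{j-1}a_j\le b_{j-1}(b_{j-1}+h). \tag{11}$$

Next, $(R_A(K)K)_{jj}$ is at most 1 for $j\in A$ and is zero otherwise. Multiplying (7) by $K$ thus gives $(K_0^{-1}K)_{jj}\ge1-h$. Put $d_j=(a_j-b_j)/h$ for $j<n$, and $d_n=0$. For $2\le j\le n$ we obtain

$$b_{j-1}\le a_j-h(1-h-d_j),\qquad d_{j-1}\le(d_j+h)\frac{b_{j-1}}{a_j}. \tag{12}$$

The second inequality follows from the first on substituting $a_{j-1}=b_{j-1}+hd_{j-1}$ into (11).

**Step 3: Comparison with an orbit.** Define a map $(a,d)\mapsto(a',d')$ by

$$b=a-h(1-h-d),\qquad d'=(d+h)\,b/a,\qquad a'=b+hd' .$$

Suppose $a_j\le a$, $d_j\le d$ and $0\le d\le1/2$. Then (11) and (12) give $0<b_{j-1}\le b$ and $b_{j-1}/a_j\le b/a$. Hence $d'>0$, $d_{j-1}\le d'$ and $0<a_{j-1}\le a'$.

Assume for contradiction that $a_n\le a^*$. Then the orbit of $(a^*,0)$ keeps $a>0$ and $d\ge0$ for $n-1$ steps, as long as $d\le1/2$. We show that this fails for small $h$ and large $n$.

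On compact subsets of $\{a>0\}$, the map agrees up to $O(h^2)$ with an Euler step of length $h$ for

$$\dot a=-(1-2d),\qquad\dot d=1-\frac{d(1-d)}a .$$

Differentiation shows that $\log a+d(1-d)/a$ is conserved. So the solution from $(a^*,0)$ satisfies

$$d(1-d)=a\log\frac{a^*}a\le\frac{a^*}e<\frac14 .$$

This is where the constant $e/4$ enters. It follows that $d$ stays in $[0,1/2)$ and bounded away from $1/2$. Hence $a$ decreases to zero in finite time, and $d$ tends to zero with it. The solution thus enters the open set $\{0<a<1/8,\ d<1/4\}$. By convergence of Euler's method, so does the orbit for a sufficiently small $h$, with $d<1/2$ along the way. Fix such an $h\le1/16$.

When $0<a\le1/8$ and $0\le d\le1/4$, we have

$$d'\le(\tfrac14+h)(1-6h+8h^2)\le\tfrac14,\qquad a'=a-h(1-h-d-d')\le a-h/4 .$$

So $a$ becomes nonpositive after a number of steps that depends only on $a^*$ and $h$. Taking $n-1$ larger than this number gives the contradiction. ∎

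## Appendix C: Proof of Theorem 1(b)

Cycling through $L$ orthonormal eigenvectors that span the range of $Q$ has cost $\frac{L-1}2\operatorname{tr}Q=M(L-1)/2$. By (6), $\sigma^2=(1+o(1))ML$. Lemma 1 now gives the limit of $P_{LIN}$.

By part (a) and $P_{OPT}\le P_{MWA}$, it remains to show that round robin tracks $\mathbf z_t$ with average error at most $(e/4+o(1))L^2$.

Let $H$ be the $2L\times L$ matrix whose rows are $2L$ consecutive vectors $\mathbf g_i^T$. By (G2) and a union bound, w.h.p. all these matrices have squared condition number at most 50. The corresponding polls, ending in slot $t$, equal $H\mathbf z_t-\boldsymbol\xi$. Here $\operatorname{Cov}\boldsymbol\xi$ is a sum of fewer than $2L$ terms $DHH^TD$, one for each increment, with $D$ a diagonal 0–1 matrix. Least squares therefore estimates $\mathbf z_t$ with error covariance at most $100L\,I$, whatever the prior.

In particular, every round starts with error covariance at most $100L\,I$. By monotonicity, each round is dominated by the filter that starts from $\bar\Sigma_0=100L\,I$, has increment covariance $I$, and measures along $\mathbf g_1,\dots,\mathbf g_M$. Let $\bar P_t$ be its covariance before the $t$th measurement. Fix $a\in(0,e/4)$. The least squares bound and Appendix A give, w.h.p.,

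$$\|\bar P_t\|\le102L,\qquad\operatorname{tr}\bar P_t\ge aL^2\qquad(1\le t\le M). \tag{13}$$

Apply Lemma 2 to this filter, with $S=I_L$ and $\beta=2/L$. Under (13), $\bar P_t/205\preceq\tilde P_t\preceq\bar P_t$. So the ratio of trace to norm is of order $L$ for both matrices. Both are functions of $\mathbf g_1,\dots,\mathbf g_{t-1}$ alone.

Fix $\epsilon>0$, and apply (G3) conditionally on any past for which (13) holds at time $t$. Except with probability $e^{-\Omega(L)}$, both quadratic forms in (4) are within a factor $e^{\pm\epsilon}$ of their means. Since $\log M=o(L)$, w.h.p. inequality (5) holds for all $t\le M$ with an additional term $2\epsilon$.

Put $\nu_t=\operatorname{tr}\bar P_t/L^2$. As $\Psi(\bar\Sigma_0)=L\log201$, summation gives

$$\frac1M\sum_{t\le M}\log\nu_t\le\log\frac e4+2\epsilon+\frac2L+\frac{L\log201}M .$$

For $a\le\nu\le102$ we have $\nu\le a+102\log(\nu/a)$. So the average of $\nu_t$ is at most $a+102\big(\log\frac e{4a}+2\epsilon\big)+o(1)$. Let $a\uparrow e/4$ and $\epsilon\downarrow0$. ∎

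## Appendix D: Proof of Lemma 3

Scale so that $\sigma=1$. Let $s_j\le\delta\le1/2$ be the nonzero eigenvalues of $S$, with orthonormal eigenvectors $\boldsymbol\phi_j$. Put

$$\gamma_j(t)=\boldsymbol\phi_j^TP_t\boldsymbol\phi_j,\qquad \xi_j(t)=(\boldsymbol\phi_j^T\mathbf v_t)^2,\qquad o_t=(p_t-1)_+,\qquad\rho_j=1-2s_j\in[0,1).$$

Write $\mathbb E_t$ for expectation given the history before slot $t$. Since $\max(\mu,p_t)\le1+o_t$,

$$\mathbb E_t\xi_j(t)=\frac{\boldsymbol\phi_j^TP_t^2\boldsymbol\phi_j}{\max(\mu,p_t)}\ge\frac{\gamma_j(t)^2}{1+o_t}\ge2s_j\gamma_j(t)-s_j^2(1+o_t).$$

Let $D_j(t)=\mathbb E_t\xi_j(t)-\xi_j(t)$. By (1), $\gamma_j(t+1)=\gamma_j(t)-\xi_j(t)+s_j^2$, so

$$\gamma_j(t+1)-s_j\le\rho_j(\gamma_j(t)-s_j)+s_j^2o_t+D_j(t).$$

Initially $\gamma_j(1)=s_j^2\le s_j$ and $o_1=0$. Iterating and summing over $j$ gives

$$o_{t+1}\le\sum_{k=0}^{t-1}\omega_k\,o_{t-k}+(N_t)_+,$$

where

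$$\omega_k=\sum_js_j^2\rho_j^k,\qquad N_t=\sum_{k=0}^{t-1}\sum_j\rho_j^kD_j(t-k).$$

Here $\sum_{k\ge0}\omega_k=1/2$. Also $\mathbb E(N_t)_+=\frac12\mathbb E|N_t|$, because $N_t$ has mean zero. Hence $\bar o=\frac1T\sum_{t\le T}\mathbb Eo_t$ satisfies $\bar o\le\frac1T\sum_{t\le T}\mathbb E|N_t|$.

Martingale differences from different slots are orthogonal, and $1-\rho_j\rho_l\ge2\sqrt{s_js_l}$. Therefore

$$T\bar o^{\,2}\le\sum_{t\le T}\mathbb EN_t^2\le\sum_{t\le T}\mathbb E\sum_{j,l}\frac{\xi_j(t)\xi_l(t)}{1-\rho_j\rho_l}\le\frac12\sum_{t\le T}\mathbb E\big(\mathbf v_t^TS^{-1/2}\mathbf v_t\big)^2 .$$

By (2) with $W=S^{-1/2}$, the right side is at most $\sum_{t\le T}\mathbb E\operatorname{tr}(SP_t)\le T\delta(1+\bar o)$. Thus $\bar o^{\,2}\le\delta(1+\bar o)$, which implies $\bar o\le\sqrt\delta+\delta$. ∎
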